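\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Resolution Completeness for\\ $k$-Step Safety Falsification of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bhatia and Frazzoli that their two sampling-based algorithms for safety falsification are resolution-complete over infinite time horizon. The systems are discrete-time linear hybrid systems with asymptotically stable, controllable dynamics, polyhedral constraints, and bounded initial sets and guards. The second algorithm also requires a single location and a start at the origin. The proof rests on one identity and an induction over the updates made by the algorithms. The algorithms advance $k$ time steps at once, and we prove the theorem for trajectories whose invariants, guards and safety are examined every $k$ steps. This is no restriction when $k=1$, or for a single location without state constraints started at the origin. The original statement omits the qualification, but it cannot be dropped. If every step is examined, both algorithms give a wrong answer on a second-order system, and no algorithm can provide the stated guarantee for the whole class.
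\end{abstract}

\section{Introduction}

\subsection{Background}
A system with exogenous inputs is safe if no admissible input drives it from an initial state to an unsafe one. For hybrid systems this property is undecidable in general~\cite{Alur}. An over-approximation of the reachable set can establish safety, while a feasible trajectory to the unsafe set, called a counter example, refutes it. A search for such a trajectory raises the question of what may be concluded when none has been found.

\subsection{Sampling-based algorithms and their completeness}
Randomized incremental searches, such as those used in motion planning~\cite{LK}, allow no conclusion from an unsuccessful finite run. Bhatia and Frazzoli~\cite{BF} ask instead for \emph{resolution completeness}: the search must stop, either with a counter example or with a guarantee of safety for a slightly smaller class of inputs. They propose two grid-based algorithms for discrete-time linear time-invariant (LTI) systems. The first, \texttt{BFS-BB}, is a breadth-first search with branch and bound for hybrid systems. The second, \texttt{Co-RC}, grows a convex hull for a system with one location that starts at the origin. Their main result, \cite[Theorem~1]{BF}, states that both are resolution-complete.

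The use of a small perturbation to obtain a finite analysis goes back at least to Fr\"anzle~\cite{Fr} and to Asarin and Bouajjani~\cite{AB}. More recently, Liu~\cite[Theorem~2]{Liu} placed a finite transition system between two perturbed versions of a nonlinear system, and Adimoolam~\cite{Ad} obtained nearly complete abstractions of linear systems by trimming the input set. These results concern other constructions. We know of no proof of the theorem of~\cite{BF} besides the original one.

\subsection{Contributions of the paper and relation to other approaches}
The argument in~\cite{BF} passes through four propositions, three lemmas and a corollary. Ours needs one lemma, proved by a single identity, and three short paragraphs. It does without the statements on interiors of reachable sets, the auxiliary fully actuated system, the convexity of the infinite-horizon reachable set, and the explicit count of cells. Its guarantee covers the whole reachable set of the smaller input class, where~\cite{BF} claims only the interior.

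The algorithms, the bound on the cell size, and the plan of enclosing the explored set between two reachable sets are due to~\cite{BF}. Our Lemma~\ref{lem:cell} is the local part of their Proposition~3, proved directly. Certifying safety by a set that is closed under the transitions is the classical method of inductive invariants. Our treatment of the convex hull is the time reversal of a standard argument for controlled invariant sets (see~\cite{Bl} and~\cite[Lemma~1]{XC}).

Our statement differs from the printed one in one essential respect. The algorithms build trajectories $k$ steps at a time~\cite[Section~6.1]{BF} and never inspect the states in between, whereas the model of~\cite[Section~2]{BF} examines every step. \emph{Read step by step, the printed theorem is false.} We prove it, for the full class of systems, for the $k$-step trajectories that the algorithms construct. The step-by-step statement follows whenever the two readings give the same reachable sets. We also show that no change to the algorithms can recover it in general. These negative results are not used in the proof of the theorem.

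Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:idea} outlines the argument. Section~\ref{sec:cond} contains the assumptions and the lemma. In Section~\ref{sec:alg}, we recall the algorithms and prove the theorem. Section~\ref{sec:limits} treats the step-by-step reading, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\norm{\cdot}$ is the infinity norm or the matrix norm it induces, and $X^\circ$ is the interior of $X$.

\begin{definition}[Hybrid system]
A discrete-time LTI hybrid system $H$ has a finite set $\cQ$ of locations. In location $q$, the continuous state $x\in\reals^n$ obeys
\[
x(i+1)=A_qx(i)+B_qu(i),\qquad u(i)\in\reals^m,\quad \norm{u(i)}\le 1 .
\]
Each location has an invariant $\cI_q\subseteq\reals^n$, an initial set $\cS_q\subseteq\cI_q$ and an unsafe set $\cT_q\subseteq\reals^n$. The corresponding subsets of $\cQ\times\reals^n$ are written $\cI,\cS,\cT$. The system may jump from $(q,x)$ to $(q',x)\in\cI$ when $x$ lies in the (possibly empty) guard $\cG_{qq'}$.
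\end{definition}

Fix $k\ge1$ and put $\Gamma_q=[B_q\;\;A_qB_q\;\cdots\;A_q^{k-1}B_q]$. In location $q$, $k$ steps take $x$ to $A_q^kx+\Gamma_qw$, where $w\in\reals^{km}$ lists the inputs, latest first. For a set of states $X$ and an input bound $l\ge0$, which may depend on the location, define
\begin{align*}
P_l(X)&=\{(q,A_q^kx+\Gamma_qw):\ (q,x)\in X,\ \norm{w}\le l(q)\}\cap\cI,\\
J(X)&=\{(q',x):\ (q,x)\in X,\ x\in\cG_{qq'}\}\cap\cI .
\end{align*}
A \emph{move} leads from a state $z$ to a state of $P_l(\{z\})$ or of $J(\{z\})$. A \emph{$k$-step trajectory} is a finite sequence of moves, of any length, starting in $\cS$.

\begin{definition}[Reachable set]\label{def:reach}
$\cR(l)$ is the set of end points of $k$-step trajectories with input bound $l$. Equivalently, it is the smallest set that contains $\cS$ and is closed under $P_l$ and $J$. The step-by-step reachable set $\hR(l)$ is defined in the same way with $1$ in place of $k$.
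\end{definition}

\begin{definition}[Resolution completeness]\label{def:rc}
An algorithm is resolution-complete for the $k$-step trajectories of $H$ if there are positive numbers $\lambda_j$ increasing to $1$ such that, given $j$, it stops with one of two answers: a $k$-step trajectory with input bound $1$ that ends in $\cT$, or a correct guarantee that $\cR(\lambda_j)^\circ\cap\cT=\emptyset$. The step-by-step notion uses $1$-step trajectories and $\hR$.
\end{definition}

The families $\mathcal{U}_j=\{u:\norm{u(i)}\le\lambda_j\text{ for all }i\}$ are nested and converge in the $L_\infty$ sense to the family of all admissible inputs. They are the families used in~\cite{BF}.

\section{Basic Idea}\label{sec:idea}
Both algorithms enlarge a set $F$ of states, beginning with $\cS$. We look at one update at a time. An update adds only states that are one move away from $F$, so $F$ stays inside $\cR(1)$. When no update remains, $F$ is closed under moves with the reduced input bound $l$, so it contains $\cR(l)$. The order of the samples plays no role in either observation.

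\section{Conditions for Resolution Completeness}\label{sec:cond}

\subsection{Assumptions}
\begin{assumption}\label{as:dyn}
Every $A_q$ has spectral radius less than $1$, and every $\Gamma_q$ has rank $n$.
\end{assumption}
\begin{assumption}\label{as:sets}
The initial sets and guards are convex polytopes. The invariants and unsafe sets are convex polyhedra.
\end{assumption}

The pairs $(A_q,B_q)$ in~\cite{BF} are controllable, so the rank condition holds for $k=n$. We allow every $k$ for which it holds.\footnote{The proof of \cite[Proposition~2]{BF} asserts it for all $\lceil n/m\rceil\le k\le n$. This fails for two decoupled shift registers of lengths $3$ and $1$, where $n=4$, $m=k=2$ and the rank is $3$.} It gives $\Gamma_q\Gamma_q^+=\mathrm{Id}$ for the pseudo-inverse $\Gamma_q^+$. The further hypothesis $\operatorname{rank}B_q=m$ of~\cite{BF} is not needed.

\subsection{State space discretization}
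If $(q,x)\in\cR(1)$, then $x$ is obtained by running the dynamics of $q$ from a point $x_0$ of $\cS_q$ or of a guard. Hence
\[
\norm{x}\le\sup_{t\ge0}\norm{A_q^t}\,\norm{x_0}+\sum_{t\ge0}\norm{A_q^tB_q},
\]
and $\cR(1)$ is bounded. This is the only use of stability.

For each $q$, fix any cube that contains all such $x$, and call its side $\varepsilon_0(q)$. Halving the sides $r$ times gives closed cubes $C$ of side $\varepsilon_r(q)=2^{-r}\varepsilon_0(q)$. The sets $\{q\}\times(C\cap\cI_q)$ are the \emph{cells of level $r$}. They cover $\cR(1)$, and each lies in its ancestors at the coarser levels. As in~\cite{BF}, the input bound at level $r$ is
\[
l_r(q)=1-\varepsilon_r(q)\norm{\Gamma_q^+},
\]
and $j_0$ is the least $r\ge1$ for which it is positive in every location.

\begin{lemma}\label{lem:cell}
Under Assumption~\ref{as:dyn}, if a cell $\xi$ of level $r\ge j_0$ meets $P_{l_r}(X)$, then $\xi\subseteq P_1(X)$.
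\end{lemma}
\begin{proof}
Let $(q,y)\in\xi$ with $y=A_q^kx+\Gamma_qw$, $(q,x)\in X$ and $\norm{w}\le l_r(q)$. Any $(q,y')\in\xi$ lies in $\cI$ and satisfies
\[
y'=A_q^kx+\Gamma_q\bigl(w+\Gamma_q^+(y'-y)\bigr).
\]
The input in parentheses has norm at most $l_r(q)+\varepsilon_r(q)\norm{\Gamma_q^+}=1$.
\end{proof}

\section{The Algorithms and Their Completeness}\label{sec:alg}

\subsection{\texttt{BFS-BB} and \texttt{Co-RC}}
We describe the two algorithms of~\cite[Sections~6.2 and~6.3]{BF} together.\footnote{We make four conventions explicit. Cells are closed and clipped to the invariant. A cell is filled only under the input bound of its own level, as the data structure of~\cite{BF} prescribes. Guards are checked for every stored piece, and no piece is stored twice. In~\cite{BF} a cell is also marked once all its children are filled, which does not change $F$.} Given $j_{\max}\ge j_0$, they work through the levels $j=j_0,\dots,j_{\max}$. By Assumption~\ref{as:sets}, every test below reduces to linear programming.

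\medskip\noindent\textbf{Data structure:}
The algorithms store a list of distinct polytopes, called \emph{pieces}, whose union is $F$. The first pieces are the sets $\{q\}\times\cS_q$. \texttt{Co-RC} applies when there is one location and $\cS=\{0\}$, and its only piece is $F$ itself.

\medskip\noindent\textbf{Exploration step:}
To \emph{expand} a piece $X$ at level $j$, the cells of levels $1,\dots,j$ are visited from coarse to fine, in any order within a level. A cell is discarded, with its descendants, if it misses $P_{l_j}(X)$. The same is done if it is known to lie in $F$, meaning that it was filled earlier (\texttt{BFS-BB}) or is contained in the hull (\texttt{Co-RC}). Each cell $\xi$ of level $j$ that is not discarded is \emph{filled}. \texttt{BFS-BB} fills $\xi$ by storing it as a piece. \texttt{Co-RC} replaces $F$ by $\operatorname{conv}(F\cup\xi)$ and continues the expansion with this hull as $X$.

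\medskip\noindent\textbf{Discrete transition step:}
Whenever \texttt{BFS-BB} stores a piece $\{q\}\times Y$, it goes on to store each nonempty set $\{q'\}\times(Y\cap\cG_{qq'}\cap\cI_{q'})$ that is not yet in the list.

\medskip\noindent\textbf{Refinement step:}
\texttt{BFS-BB} completes a level when every piece, old or new, has been expanded once at that level. \texttt{Co-RC} expands its piece repeatedly, and completes the level when an expansion fills no cell.

\medskip\noindent\textbf{Termination criteria:}
The algorithms report unsafety as soon as $F$ meets $\cT$. Otherwise they report safety on completing level $j_{\max}$.

\subsection{Resolution completeness}

\begin{theorem}\label{thm:main}
Let $H$ satisfy Assumptions~\ref{as:dyn} and~\ref{as:sets}, and let $j_{\max}\ge j_0$. Run \texttt{BFS-BB}, or run \texttt{Co-RC} if $H$ has one location and $\cS=\{0\}$. The algorithm stops in finite time. Either it yields a $k$-step trajectory with input bound $1$ that ends in $\cT$, or its final set $F$ misses $\cT$ and satisfies
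\[
\cR(l_{j_{\max}})\subseteq F\subseteq\cR(1).
\]
In particular, it is resolution-complete for the $k$-step trajectories of $H$.
\end{theorem}

\begin{proof}
\emph{Termination.}
There are finitely many levels and cells, so it suffices to show that a level has finitely many expansions. In \texttt{Co-RC}, each expansion but the last fills a cell, and no cell is filled twice. \texttt{BFS-BB} expands each piece once per level, and only finitely many pieces are possible. Indeed, each has the form $\{q\}\times Y$, where $Y$ is an intersection of members of one finite family: the grid cubes, initial sets, guards and invariants.

\emph{Feasibility.}
We claim that every update from $F$ to $F'$ satisfies
\begin{equation}\label{eq:update}
F'\subseteq F\cup P_1(F)\cup J(F).
\end{equation}
A cell $\xi$ being filled lies in $P_1(F)$ by Lemma~\ref{lem:cell}, and a piece added by a discrete transition lies in $J(F)$. This settles \texttt{BFS-BB}. For \texttt{Co-RC} we carry along the inclusion $F\subseteq P_1(F)$, which holds for $F=\{0\}$. The set $P_1(F)$ is convex, being a linear image of $F\times[-1,1]^{km}$ intersected with $\cI$. It contains $F$ and $\xi$, so
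\[
F'=\operatorname{conv}(F\cup\xi)\subseteq P_1(F)\subseteq P_1(F').
\]
This gives both~\eqref{eq:update} and the inclusion for $F'$. By induction, $F\subseteq\cR(1)$ at all times. If $F$ meets $\cT$, we follow~\eqref{eq:update} backwards from a state of $F\cap\cT$, finding each move by linear programming, and obtain the counter example.

\emph{Coverage.}
Suppose that level $j=j_{\max}$ is completed. Then $F$ contains $\cS$, and $J(F)\subseteq F$ by the discrete transition step (trivially so for one location). Let $z\in P_{l_j}(X)$ for a final piece $X$. Since $X\subseteq\cR(1)$, also $z\in\cR(1)$, so $z$ lies in a cell $\xi$ of level $j$. Consider the expansion of $X$ at level $j$; for \texttt{Co-RC} take the last one, during which the hull does not change. The cell $\xi$ and its ancestors contain $z$, so none of them misses $P_{l_j}(X)$. Hence one of them already lay in $F$, or $\xi$ was filled. In both cases $z\in F$. Thus $F$ is closed under $P_{l_j}$ as well, and $\cR(l_j)\subseteq F$ by Definition~\ref{def:reach}.

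The numbers $\lambda_j=\min_q l_j(q)$, $j\ge j_0$, increase to $1$ and satisfy $\cR(\lambda_j)\subseteq\cR(l_j)$. This gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:step}
Under the hypotheses of Theorem~\ref{thm:main}, the algorithms are resolution-complete step by step whenever $\cR(l)=\hR(l)$ for all $l\in(0,1]$. This holds if $k=1$, which may be chosen when every $B_q$ has rank $n$. It also holds if $H$ has one location, $\cS=\{0\}$ and $\cI=\reals^n$.
\end{corollary}
\begin{proof}
Only the last case needs comment. No state can violate the invariant, and resting at the origin before starting makes the duration of any trajectory a multiple of $k$.
\end{proof}

\section{Limits of the Step-by-Step Reading}\label{sec:limits}
In this section, we show that the reference to $k$-step trajectories cannot be removed from Theorem~\ref{thm:main}.

\subsection{A second-order system}
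Consider one location with $x(i+1)=(x_2(i),u(i))$. The system is stable and controllable, and the only value of $k$ permitted in~\cite{BF} is $2$. Here $A^2=0$ and $\Gamma$ is a permutation matrix, so $P_l(X)=[-l,l]^2\cap\cI$ for nonempty $X$.

\medskip\noindent\textbf{Case I: A spurious counter example.}
Take $\cS=\{0\}$, $\cI=\{|x_2|\le1/4\}$ and $\cT=\{x_1\ge1/3\}$. Step by step the system is safe, since $x_1$ is the previous value of $x_2$. On the grid $[-1,1]^2$ we have $j_0=2$. The cell $[0,1/2]\times[0,1/4]$ of level $2$ contains the origin, so it lies in $F$ before that level can be completed. It meets $\cT$, so both algorithms report unsafety for every $j_{\max}\ge2$. Imposing the invariant at the intermediate step of the linear program would not help, since the cell is reached by resting at the origin.

\medskip\noindent\textbf{Case II: A missed counter example.}
Take $\cS=[0,1]\times[3,4]$, $\cI=\reals^2$ and $\cT=\{x_1\ge2\}$. Then $\cR(1)=\cS\cup[-1,1]^2$ misses $\cT$, so \texttt{BFS-BB} always reports safety. But a single step reaches all of $[3,4]\times[-l,l]$, so $\hR(l)^\circ$ meets $\cT$ for every $l>0$.

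\subsection{Hybrid systems}
For hybrid systems the failure is not peculiar to these two algorithms. We use a reduction from matrix products, of a kind familiar in control theory~\cite{BT}. Paterson~\cite{Pa} proved that it is undecidable, given $3\times3$ integer matrices $M_1,\dots,M_p$, whether some finite product of them, with repetitions allowed, is zero.

\begin{proposition}\label{prop:undec}
There is no algorithm that, for every $H$ with rational data satisfying Assumptions~\ref{as:dyn} and~\ref{as:sets} with $k=2$ and $\operatorname{rank}B_q=m$, stops and correctly asserts one of the following:
\begin{enumerate}
\item[(a)] $\hR(1)\cap\cT\neq\emptyset$;
\item[(b)] $\hR(l)^\circ\cap\cT=\emptyset$ for some $l\in(0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Scale the given matrices by a positive rational so that $\norm{M_q}<1$, and put $M_0=0$. The locations are $0,\dots,p$. The continuous state is a pair $(Y,Z)$ of $3\times3$ matrices and the input is a $3\times3$ matrix $V$, regarded as vectors in $\reals^{18}$ and $\reals^9$. The dynamics in location $q$ are
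\[
(Y,Z)\mapsto(M_qY+Z,\;V).
\]
The matrix $A_q$ is block triangular and has the spectral radius of $M_q$. Two steps from the origin lead to $(V(0),V(1))$, so both rank conditions hold.

Each location $q\ge1$ has the invariant $Z=0$ and the initial set $\{(\mathrm{Id},0)\}$. The guard between any two of these locations is $[-1,1]^{18}$, and the guard from each of them to location $0$ is $\{(0,0)\}$. Location $0$ has invariant $\reals^{18}$, no initial state and no outgoing transition. Its origin is the only unsafe state.

Outside location $0$, the invariant forces $V=0$ at every step. The reachable values of $Y$ there are exactly $\mathrm{Id}$ and the products of $M_1,\dots,M_p$, since their entries lie in $[-1,1]$ and so switching is always allowed. If no product is zero, location $0$ is never entered and (a) is false. If some product is zero, location $0$ is entered at its origin with zero input. Two more steps reach all of $[-l,l]^{18}$, so (b) is false. The answer would therefore decide Paterson's problem.
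\end{proof}

\section{Conclusions}\label{sec:concl}
We have derived the resolution completeness of \texttt{BFS-BB} and \texttt{Co-RC}, for $k$-step trajectories, from two properties of the explored set: it grows by one move at a time, and it ends up closed under moves with the reduced input bound. The step-by-step statement holds in the cases of Corollary~\ref{cor:step}. By Proposition~\ref{prop:undec}, any extension of it to hybrid systems with $k>1$ needs hypotheses beyond those of~\cite{BF}.

\end{document}
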